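# The Optimal Tradeoff between Stability and Accuracy in Private Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability mechanism for edge private community detection publishes a non-private estimate of the communities, provided that no small set of edge edits would change it. Seif, Nguyen, Vullikanti and Tandon analyzed it in the stochastic block model (SBM) for the maximum likelihood and semidefinite estimators. The mechanism is private for *every* estimator, which raises a question: how stable can an accurate estimator be?

We study this question for $r$ equal communities with edge probabilities $a\log n/n$ and $b\log n/n$. Below the exact recovery threshold, the largest probability of misclassifying at most a fraction $\alpha=o(1)$ of the vertices while being unchanged by every $k$ edits is $e^{-\lambda k}+o(1)$. Here $\lambda$ is the smaller root of $a(1-e^{-\lambda})+b(1-e^{\lambda})=r\log(1/\alpha)/\log n$. The exponential mechanism with frozen randomness attains this value for all $k$ at once. For two communities and constant $\alpha$, the optimal probability lies between $(\alpha/(1-\alpha))^{k/\Delta}$ and $(2\alpha)^{k/\Delta}$, where $\Delta=(a-b)\log(n)/2$. Above the exact recovery threshold, we find the largest stability attainable with high probability. Our converses hold for arbitrary estimators with unlimited computation.

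## 1. Introduction

In the SBM (Holland et al., 1983), $n$ vertices form $r$ hidden communities of equal size. Two vertices are adjacent with probability $p=a\log n/n$ if they share a community, and with probability $q=b\log n/n$ otherwise. All labels can be recovered when $\sqrt a-\sqrt b>\sqrt r$, and all but a vanishing fraction can be recovered whenever $a>b$ (Abbe, 2018).

Seif et al. (2022) studied recovery under $(\epsilon,\delta)$-edge differential privacy (DP). Their principal tool is the stability mechanism (Dwork & Lei, 2009; Thakurta & Smith, 2013). It releases the output of an estimator if roughly $\log(1/\delta)/\epsilon$ edits are needed to change that output. They showed that the maximum likelihood estimator (MLE) and its semidefinite relaxation (SDP) pass this test far enough above the exact recovery threshold.

Neither estimator was designed to be stable. A few poorly connected vertices make the MLE unstable, even when every other label is obvious. One could hope to sacrifice some labels, for instance by rounding the estimate to a coarse net of partitions, and gain stability in return. We determine how much stability such a sacrifice can buy.

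Let $\beta_n(\alpha,k)$ be the largest probability, over all estimators, of having error at most $\alpha$ and being unchanged by every $k$ edits.

| Regime | Error $\alpha$ | $\beta_n(\alpha,k)$, up to $o(1)$ | Theorem |
|---|---|---|---|
| $\sqrt a-\sqrt b<\sqrt r$ | $o(1)$ | $e^{-\lambda k}$ | 3.1 |
| $\sqrt a-\sqrt b<\sqrt 2$, $r=2$ | constant | between $(\frac{\alpha}{1-\alpha})^{k/\Delta}$ and $(2\alpha)^{k/\Delta}$ | 3.2 |
| $k=\kappa\log n$, $\kappa<\kappa^*$ | $0$ | $1$ | 3.3 |
| $k=\kappa\log n$, $\kappa>\kappa^*$ | $o(1)$ | $0$ | 3.3 |

*Table 1. Summary of results. The quantities $\lambda$, $\Delta$ and $\kappa^*$ are defined in Sections 2 and 3.*

### 1.1 Contributions

*1. The optimal law of the distance to instability.* Below the exact recovery threshold, the best possible distribution of this distance is geometric, with an explicit parameter determined by the target error. This gives the optimal success probability of the stability mechanism for every $(\epsilon,\delta)$.

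*2. An optimal estimator.* Seif et al. treat stability and sampling as competing approaches. We show that in this regime the best estimator for their stability mechanism is their exponential mechanism, with its randomness fixed in advance.

*3. A power law for constant error.* For two communities, the same regime and a given success probability, we determine the smallest achievable error within a factor of two.

*4. The largest high probability stability.* Above the exact recovery threshold, the MLE tolerates $(\kappa^*-o(1))\log n$ edits. No estimator with vanishing error improves the constant $\kappa^*$. This sharpens the sufficient conditions of Seif et al. and corrects one of them (Section 4).

### 1.2 Related Work

Nguyen & Vullikanti (2024) extended the stability analysis of the SDP to further block models. Other private algorithms run in polynomial time (Chen et al., 2023) or near-linear time (Cohen-Addad et al., 2026). Chen, Sridharan & Steurer (2026) obtain vanishing error for two communities under pure DP, for every fixed $\epsilon$, whenever the signal-to-noise ratio diverges. Thus the limits in Theorems 3.1 and 3.2 belong to the stability mechanism and are not consequences of privacy. To our knowledge, earlier work gives only sufficient conditions for the stability of particular estimators.

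Robust community detection (Moitra et al., 2016; Hopkins et al., 2026) requires the output to remain accurate after edits, but allows it to change. Jia et al. (2020) certify that a given set of vertices stays together, or stays split, under edits. The stability mechanism needs the entire partition to stay the same. Hopkins et al. (2024) relate a similar requirement, replicability, to isoperimetric tilings.

Several of our tools are known. Exponential clocks are a standard way to build padded partitions (Miller et al., 2013), and Bun et al. (2023) use correlated sampling to make private algorithms replicable. Lemma C.1 applies this idea using the bounded range property (Durfee & Rogers, 2019) of the exponential mechanism (McSherry & Talwar, 2007). The accuracy calculation after it follows Zhang & Zhou (2016). Lemma A.2 is an instance of Efron's (1965) monotonicity theorem, and our SDP certificate adapts that of Hajek et al. (2016). The main new arguments are the converse lemmas of Appendix B and the score of Appendix D.

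## 2. Problem Statement & Preliminaries

Fix $r\ge2$ and $a>b>0$, and let $n\to\infty$ through multiples of $r$. The true partition $\sigma$ is uniform among the *balanced* partitions of $[n]$, meaning those with $r$ classes of equal size. Given $\sigma$, the graph $G$ is drawn from the SBM and has adjacency matrix $A$.

An *estimator* $\hat\sigma$ maps graphs to partitions with at most $r$ classes, not necessarily balanced. It may depend on $a$, $b$ and an independent random seed. The seed is held fixed when the graph is edited. An *edit* adds or deletes one edge.

We write $\mathrm{err}(\tau,\sigma)$ for the smallest fraction of vertices that must be moved to turn $\tau$ into $\sigma$, and abbreviate $\mathrm{err}=\mathrm{err}(\hat\sigma(G),\sigma)$. The number of edges between different classes of $\tau$ is $\mathrm{cut}_G(\tau)$.

**Definition 2.1 (Stability).** The stability $d=d_{\hat\sigma}(G)$ is the supremum of the integers $k$ such that $\hat\sigma(G')=\hat\sigma(G)$ for all $G'$ within $k$ edits of $G$. We set
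$$\beta_n(\alpha,k)=\sup_{\hat\sigma}\Pr(\mathrm{err}\le\alpha,\ d\ge k).$$

> **Algorithm 1: Stability mechanism (as in Seif et al., 2022)**
> 1. Compute $\tilde d=d_{\hat\sigma}(G)+\mathrm{Lap}(1/\epsilon)$.
> 2. If $\tilde d>\log(1/\delta)/\epsilon$, release $\hat\sigma(G)$. Otherwise output $\perp$.

Algorithm 1 is $(\epsilon,\delta)$-edge DP for every estimator and every value of the seed. We say it *succeeds* if it releases a partition with error at most $\alpha$.

Our results are expressed through
$$\varphi(\lambda)=\frac{a(1-e^{-\lambda})+b(1-e^{\lambda})}{r},\qquad I(x)=\sup_{\lambda\in\mathbb R}\{\varphi(\lambda)-\lambda x\},\qquad \mu=\frac{a-b}{r},\qquad \Delta=\mu\log n .$$
The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi'(0)=\mu$. It increases up to $\lambda^*=\frac12\log(a/b)$, where it equals $I(0)=(\sqrt a-\sqrt b)^2/r$. The function $I$ is convex and decreases strictly on $[0,\mu]$ to $I(\mu)=0$.

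If $I(0)>1$, define $\kappa^*\in(0,2\mu)$ by $I(\kappa^*/2)=1$. Otherwise set $\kappa^*=0$.

### 2.1 Prior results without stability

Exact recovery has its threshold at $I(0)=1$. Below it, the optimal expected error is $n^{-I(0)+o(1)}$ (Zhang & Zhou, 2016).

We use one external estimate (Hajek et al., 2016, Theorem 5). For a constant $C=C(a,b)$, with high probability (w.h.p.),
$$\|A-\mathbb E[A\mid\sigma]\|_2\le C\sqrt{\log n}. \tag{1}$$

## 3. Main Results & Discussions

### 3.1 Vanishing Error

Our estimators have the following form, for a score $s_G$ on a finite set of candidate partitions.

> **Algorithm 2: Frozen exponential mechanism**
> 1. Seed: draw an independent $E_c\sim\mathrm{Exp}(1)$ for each candidate $c$.
> 2. On input $G$, output the $c$ that minimizes $E_c\,e^{-s_G(c)}$.

**Theorem 3.1.** *Let $r\ge2$ and $\sqrt a-\sqrt b<\sqrt r$. Suppose $\alpha\to0$ and $\alpha\ge n^{-\rho}$ for a constant $\rho<I(0)$. Let $\lambda\in(0,\lambda^*)$ solve $n^{-\varphi(\lambda)}=\alpha$. Then, uniformly over integers $k\ge0$,*
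$$\beta_n(\alpha,k)=e^{-\lambda k}+o(1).$$
*One estimator attains this for all $k$: Algorithm 2 on balanced partitions, with $s_G=-\lambda'\,\mathrm{cut}_G$ for a suitable $\lambda'=(1+o(1))\lambda$.*

In particular, an estimator with polynomially small error cannot withstand even one edit w.h.p. As the error exponent approaches its optimal value $I(0)$, the best probability of withstanding one edit tends to $\sqrt{b/a}$.

*Main ideas behind the converse.* Take $r=2$. The *margin* of a vertex is its number of neighbors in its own community minus its number in the other. Let $e_m$ be the fraction of margin-$m$ vertices that are misclassified. Vertices of margin zero are ambiguous, so $e_0\approx1/2$.

Now choose $k$ misclassified vertices of margin $m-1$, and raise each margin by one edit. A stable estimator must still misclassify all of them. Counting these moves in both directions shows that stability has probability at most about $(e_m/e_{m-1})^k$.

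So if stability is more likely than $e^{-\lambda k}$, then $e_m$ cannot decay faster than $e^{-\lambda m}$. Averaging over the margin gives an error of at least about $\frac12n^{-\varphi(\lambda)}$. The level at which $e_m$ drops depends on the graph, and a union bound over levels would destroy the estimate. We therefore define the level so that it can be read off from the edited graph.

### 3.2 Constant Error

**Theorem 3.2.** *Let $r=2$ and $\sqrt a-\sqrt b<\sqrt2$, and fix $\alpha\in(0,1/2)$. Uniformly over integers $k\ge0$,*
$$\Big(\frac{\alpha}{1-\alpha}\Big)^{k/\Delta}-o(1)\ \le\ \beta_n(\alpha,k)\ \le\ (2\alpha)^{k/\Delta}+o(1).$$
*The lower bound holds for all $a>b>0$.*

Giving up accuracy therefore does buy stability. With one percent error, any $k=o(\log n)$ edits can be tolerated w.h.p., although exact recovery is impossible. When $k$ is of order $\log n$, the probability stays bounded away from one even at 49 percent error.

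### 3.3 Above the Exact Recovery Threshold

**Theorem 3.3.** *Let $r\ge2$ and fix $\kappa>0$.*

*(a) If $\kappa<\kappa^*$, then w.h.p. the MLE returns $\sigma$ and has $d\ge\kappa\log n$. For $r=2$, the same holds for the SDP.*

*(b) If $\kappa>\kappa^*$ and $\alpha\to0$, then $\beta_n(\alpha,\kappa\log n)\to0$.*

*(c) Let $\kappa>\kappa^*$ and $r=2$. Fix $\alpha\in(0,1/2)$ and put $\theta=(2\alpha)^{\kappa/(\kappa+\mu)}$. Every estimator satisfies*
$$\Pr(\mathrm{err}\le\alpha,\ d\ge\kappa\log n)\le\frac{2\theta}{1-\theta}\Pr(d<\kappa\log n)+o(1).$$

By (c), an estimator that w.h.p. tolerates $\kappa\log n$ edits, with $\kappa>\kappa^*$, is asymptotically no better than a random guess.

### 3.4 Consequences for the Stability Mechanism

**Corollary 3.4.** *Let $P^*$ be the supremum, over estimators, of the success probability of Algorithm 1.*

*(a) In the setting of Theorem 3.1, let $\Gamma$ be integer valued with $\Pr(\Gamma\ge k)=e^{-\lambda k}$ for $k\ge0$. For all $\epsilon$ and $\delta$,*
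$$P^*=\Pr\big(\Gamma+\mathrm{Lap}(1/\epsilon)>\log(1/\delta)/\epsilon\big)+o(1).$$

*(b) In the setting of Theorem 3.2, fix $\epsilon,t>0$, and let $\delta=n^{-t}$ and $\omega=2t/(\epsilon(a-b))$. Then*
$$(\alpha/(1-\alpha))^{\omega}-o(1)\le P^*\le(2\alpha)^{\omega}+o(1).$$

*(c) Fix $\epsilon,t>0$ and let $\delta=n^{-t}$. If $t/\epsilon<\kappa^*$, Algorithm 1 with the MLE achieves exact recovery. If $t/\epsilon>\kappa^*$, then $P^*\to0$ for every $\alpha\to0$.*

## 4. Numerical Examples

The numbers below are evaluations of the limiting formulas for $r=2$.

**Q1: How restrictive is stability below the threshold?** Take $a=3$ and $b=1$, so $I(0)\approx0.268$. For error $n^{-1/4}$, Theorem 3.1 gives $\beta_n=(2/3)^k+o(1)$. For ten percent error, $\epsilon=1$ and $\delta=n^{-2}$, the best success probability of Algorithm 1 is between $1/81$ and $1/25$.

**Q2: How does $\kappa^*$ compare with the earlier conditions?** Since $I(x)\ge I(0)-\lambda^*x$, Corollary 3.4(c) gives exact recovery, for any $r$, whenever
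$$\sqrt a-\sqrt b>\sqrt r\,\sqrt{1+\tfrac{t}{4\epsilon}\log(a/b)}.$$
This is a weaker requirement than those in Theorems 3.4 and 3.5 of Seif et al.

Their Theorem 3.3 states that $\sqrt a-\sqrt b>\sqrt2\sqrt{1+(t+1)/(2\epsilon)}$ suffices for $r=2$. This can fail when $a/b$ is large. The values $a=2.56$, $b=0.0025$, $t=2$, $\epsilon=10$ satisfy their condition, but $I(0.1)\approx0.91$, so $\kappa^*<0.2=t/\epsilon$. In their proof, the $\log(a/b)$ term of the exponent loses a factor of $\log n$ in the union bound.

## 5. Conclusion

We determined the optimal tradeoff between stability and vanishing error, apart from boundary cases. Three questions remain open:

- Which base in Theorem 3.2 is correct?
- What is the exact tradeoff for constant error above the exact recovery threshold?
- Can polynomial time estimators match Theorems 3.1 and 3.2? Ours take exponential time.

# Appendix

In Appendices A and B we take $r=2$ and regard $\sigma$ as a uniform balanced vector in $\{\pm1\}^n$. The arguments there are unchanged if $a,b$ are replaced by sequences converging to limits $a>b>0$. All $o(1)$ terms are uniform over estimators, so in the converses we may condition on the seed.

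## A. Auxiliary Results

The margin of $v$ is $M_v=\sigma_v\sum_uA_{uv}\sigma_u$. Define
$$\pi^{i,j}_m=\Pr\big(\mathrm{Bin}(n/2-i,p)-\mathrm{Bin}(n/2-j,q)=m\big),\qquad \pi_m=\pi_m^{1,0}=\Pr(M_v=m),$$
where the binomials are independent. Let $V_m^\pm=\{v:\sigma_v=\pm1,\ M_v=m\}$. By a Chernoff bound, all degrees are at most $\log^2n$ w.h.p.

**Lemma A.1.** *Fix $K,\gamma>0$. The following hold uniformly for $|m|\le K\log n$, $0\le i,j\le\log^2n$ and $0\le\lambda\le K$.*

1. *$\pi^{i,j}_m=(1+O(n^{-1/2}))\pi_m$ and $\pi_m=n^{-I(m/\log n)+o(1)}$.*
2. *If $n\pi_m\ge n^\gamma$, then $|V^\pm_m|/(n\pi_m/2)\to1$ in $L^2$.*
3. *The sum of $\pi_le^{-\lambda l}$ over $|l-\varphi'(\lambda)\log n|\le\log^{2/3}n$ is $(1+o(1))n^{-\varphi(\lambda)}$.*

*Proof.* (1) At values up to $\log^3n$, the two binomial mass functions agree with those of Poisson variables of means $\frac a2\log n$ and $\frac b2\log n$, up to a factor $1+O(n^{-1/2})$. Larger values have total probability $n^{-\omega(1)}$ under all these laws.

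Put $x=m/\log n$ and let $\eta$ solve $\varphi'(\eta)=x$. By Stirling's formula, the largest term in the Poisson convolution is $n^{-(\varphi(\eta)-\eta x)+o(1)}=n^{-I(x)+o(1)}$. It occurs near the values $\frac a2e^{-\eta}\log n$ and $\frac b2e^{\eta}\log n$. Only polylogarithmically many terms matter, and both claims follow.

(2) Given $\sigma$ and $A_{uv}$, the margins of $u$ and $v$ are independent. By (1), their conditional probabilities of equaling $m$ are at most $\pi_mn^{o(1)}$. The covariance of the two indicators is thus at most $p\pi_m^2n^{o(1)}$. Hence
$$\mathrm{Var}|V_m^\pm|\le n\pi_m+n^{1+o(1)}\pi_m^2=o((n\pi_m)^2).$$

(3) The sum over all $l$ is
$$(1-p+pe^{-\lambda})^{n/2-1}(1-q+qe^{\lambda})^{n/2}=(1+o(1))n^{-\varphi(\lambda)}.$$
The normalized summands form the law of a difference of binomials with mean $\varphi'(\lambda)\log n+o(1)$ and variance $O(\log n)$. Apply Chebyshev's inequality. ∎

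Fix $\sigma$. For a vertex set $S$, let $\mathcal E_{S,m}$ be the event that $S$ spans no edge and all its vertices have margin $m$. Let $Q_{S,m}$ be the law of $G$ given $\sigma$ and $\mathcal E_{S,m}$.

Given that $S$ spans no edge, the adjacency lists of its vertices are independent of each other and of the rest of the graph. So for $|S|=k\le\log^2n$ and $|m|=O(\log n)$, Lemma A.1(1) gives, uniformly,
$$\frac{\Pr(\mathcal E_{S,m-1}\mid\sigma)}{\Pr(\mathcal E_{S,m}\mid\sigma)}=(1+o(1))\Big(\frac{\pi_{m-1}}{\pi_m}\Big)^k. \tag{2}$$

**Lemma A.2.** *In this range, $Q_{S,m-1}$ and $Q_{S,m}$ can be coupled so that the two graphs differ by $|S|$ edits.*

*Proof.* It suffices to couple the list of one vertex $v\in S$ using one edit. Among vertices outside $S$, let $Y$ count the neighbors of $v$ in its own community, and let $Y'$ count its non-neighbors in the other. These are independent binomials, and $M_v$ equals $Y+Y'$ minus a constant.

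Write $Y_s,Y'_s$ for the counts conditioned on $Y+Y'=s$. Binomial mass functions are log-concave, so the likelihood ratio of $Y_{s+1}$ to $Y_s$ is nondecreasing. The same holds for $Y'$. Thus $Y_s\preceq Y_{s+1}\preceq Y_s+1$ in stochastic order.

Under the quantile coupling, one count therefore increases by one and the other is unchanged. Given the counts, the corresponding vertex sets are uniform and can be chosen nested. ∎

## B. Two Lemmas on Stable Estimators

Represent $\hat\sigma(G)$ by the vector $c\in\{\pm1\}^n$ with $c_1=1$. Let $f^\pm_m$ be the fraction of $V^\pm_m$ on which $c=1$, taken to be zero if the set is empty. Put $Z_m=f_m^+-f_m^-$.

Let $B$ be the set of misclassified vertices under the better of $c$ and $-c$, with ties resolved in favor of $c$. It depends only on $\sigma$ and $\hat\sigma(G)$. Let $X_m$ be the number of vertices of $B$ with margin $m$. If $n\pi_m\ge n^\gamma$, then Lemma A.1(2) gives, w.h.p.,
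$$X_m\ge(1-|Z_m|-o(1))\,n\pi_m/2. \tag{3}$$

The first lemma shows that a stable estimator does poorly on vertices of small margin.

**Lemma B.1.** *Fix $\gamma>0$ and $z\in(0,1)$. Let $0\le m=O(\log n)$ satisfy $n\pi_m\ge n^\gamma$. Let $\mathcal S=\{d\ge k\}$ with $k\ge2m$. Then*
$$z\Pr(\mathcal S,\ |Z_m|>z)\le(1-z)\Pr(\mathcal S^c)+o(1).$$
*In particular, if $I(0)<1$, then $Z_0\to0$ in probability for every estimator.*

*Proof.* We drop the subscript $m$. Draw $\sigma$, and then a uniform vertex $u$ with $\sigma_u=1$. By repeated use of Lemma A.2, draw $G\sim Q_{\{u\},m}$ and $G'\sim Q_{\{u\},-m}$ at distance at most $2m$. Let $\sigma'$ be $\sigma$ with the label of $u$ reversed. Primed quantities are computed from $(\sigma',G')$. We need three facts.

(i) Given $(\sigma,G)$, the vertex $u$ is uniform in $V^+$. The density of $(\sigma,G)$ with respect to the SBM is $|V^+|/(n\pi_m/2)$. By Lemma A.1(2), the two laws are within $o(1)$ in total variation, so it suffices to prove the claim in this experiment.

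(ii) Given $(\sigma',G')$, the vertex $u$ is uniform in $V'^-$. Indeed, the possible values of $u$ are exactly the vertices of $V'^-$. Each gives a balanced $\sigma$ with $\mathrm{cut}_{G'}(\sigma)=\mathrm{cut}_{G'}(\sigma')+m$, and the likelihood of $G'$ depends on a balanced $\sigma$ only through this cut.

(iii) The sets $V^\pm$ and $V'^\pm$ can differ only at $u$, its neighbors and the endpoints of the edits. W.h.p. these are $O(\log^2n)$ vertices, while $|V^\pm|\ge n^\gamma/3$. On $\mathcal S$ we have $c'=c$. So, outside an event of probability $o(1)$, $\mathcal S$ implies $|f'^\pm-f^\pm|\le n^{-\gamma/2}$.

Fix $z_0\in(0,z)$. By averaging, choose $y\in[z_0,z]$ such that $|Z|$ lies within $2n^{-\gamma/2}$ of $y$ with probability $o(1)$.

Let $g^\pm$ be the fraction of $V^\pm$ on which $c=\operatorname{sign}Z$. When $Z\neq0$ we have $g^+-g^-=|Z|$, so $g^+\ge|Z|$ and $g^-/g^+\le1-|Z|$. Define
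$$F=\mathbf 1\{|Z|>y,\ c_u=\operatorname{sign}Z\}/g^+\in[0,1/y],$$
with $F=0$ when the indicator vanishes. Define $F'$ in the same way from primed quantities.

Using (i), (iii) and (ii) in turn,
$$\Pr(\mathcal S,|Z|>y)=\mathbb E[\mathbf 1_{\mathcal S}F]\le\mathbb EF'+o(1)=\mathbb E\Big[\mathbf 1\{|Z'|>y\}\frac{g'^-}{g'^+}\Big]+o(1).$$
The last expectation is at most $(1-z_0)\Pr(|Z'|>y)$. By (iii) again,
$$\Pr(|Z'|>y)\le\Pr(\mathcal S,|Z|>y)+\Pr(\mathcal S^c)+o(1).$$
Rearrange, use $y\le z$, and let $z_0\uparrow z$.

For the last assertion take $m=k=0$, so that $\mathcal S^c$ is empty. ∎

The second lemma carries errors from small margins to larger ones.

**Lemma B.2.** *Fix $x_0\in[0,\mu)$ with $I(x_0)<1$, and fix $0<\xi'<\xi<1/2$. Put $m_0=\lfloor x_0\log n\rfloor$. Let $\lambda=\lambda_n>0$ satisfy $\liminf\varphi'(\lambda)>x_0$, and let $\alpha\le\xi'n^{-\varphi(\lambda)}$. Uniformly for $1\le k\le\log^2n$, with $\mathcal S=\{d\ge k\}$,*
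$$(1-e^{-\lambda k})\Pr(\mathcal S,\ \mathrm{err}\le\alpha,\ |Z_{m_0}|\le1-2\xi)\le e^{-\lambda k}\Pr(\mathcal S^c)+o(1).$$

*Proof.* **Step 1: a barrier.** Let $m_1=\lceil\varphi'(\lambda)\log n+\log^{2/3}n\rceil$, and fix $\xi'<\xi_1<\xi_2<\xi$. For $y\in[\xi_1,\xi_2]$, define
$$\ell_m=y\,n\pi_me^{-\lambda(m-m_0)},\qquad m_0\le m\le m_1.$$
The convex function $I(x)+\lambda x$ has its minimum at $x=\varphi'(\lambda)$, so it is nonincreasing up to that point. By Lemma A.1(1), every $\ell_m$ is at least $n^{1-I(x_0)-o(1)}$. Hence $\ell_m\ge n^\gamma$ for a constant $\gamma>0$.

Say there is a *tie* if $|X_m-\ell_m|\le2k$ for some $m\in[m_0,m_1]$. For fixed $(\sigma,G)$ and uniform $y$, this has probability $O(kn^{-\gamma}\log n)$. We can therefore fix $y$ so that a tie has probability $o(1)$.

**Step 2: an accurate estimator crosses the barrier.** Let $T$ be the least $m\in[m_0,m_1]$ with $X_m<\ell_m$, and let $T=\infty$ if there is none. Put $\mathcal H=\{m_0<T<\infty\}$.

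By Lemma A.1(3),
$$\sum_m\ell_m\ge(\xi_1-o(1))n^{1-\varphi(\lambda)}>\alpha n.$$
So $\mathrm{err}\le\alpha$ forces $T<\infty$. By (3), $|Z_{m_0}|\le1-2\xi$ forces $T>m_0$, outside an event of probability $o(1)$. It now suffices to bound $\Pr(\mathcal S\cap\mathcal H)$.

**Step 3: counting edits.** For $m_0<m\le m_1$, let $\mathcal U_m$ be the event that $\mathcal S$ holds, $T=m$, there is no tie, and all degrees are at most $\log^2n$.

Fix $\sigma$. Suppose $G\in\mathcal U_m$ and $G'$ is within $k$ edits of $G$. Then $B$ is unchanged and at most $2k$ margins change, so every $X_l$ changes by at most $2k$. Since there is no tie, $T(G')=m$.

For each ordered $k$-tuple $S$ of distinct vertices, Lemma A.2 therefore gives
$$Q_{S,m-1}(\mathcal U_m,\ S\subseteq B)\le Q_{S,m}(T=m,\ S\subseteq B).$$
Multiply by $\Pr(\mathcal E_{S,m-1}\mid\sigma)$, apply (2), sum over $S$ and average over $\sigma$. Writing $N_l$ for the number of ordered $k$-tuples of distinct margin-$l$ vertices of $B$ that span no edge, we obtain
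$$\mathbb E[\mathbf 1_{\mathcal U_m}N_{m-1}]\le(1+o(1))\Big(\frac{\pi_{m-1}}{\pi_m}\Big)^k\,\mathbb E[\mathbf 1\{T=m\}N_m].$$

On $\{T=m\}$ we have $N_m\le\ell_m^k$. On $\mathcal U_m$, choosing the vertices one at a time gives
$$N_{m-1}\ge\big(\ell_{m-1}-k(1+\log^2n)\big)^k=(1-o(1))\ell_{m-1}^k.$$
Since $\ell_m\pi_{m-1}/(\ell_{m-1}\pi_m)=e^{-\lambda}$, it follows that, uniformly in $m$,
$$\Pr(\mathcal U_m)\le(1+o(1))e^{-\lambda k}\Pr(T=m).$$
The events $\{T=m\}$ are disjoint. Summing over $m$ yields
$$\Pr(\mathcal S\cap\mathcal H)\le e^{-\lambda k}\Pr(\mathcal H)+o(1)\le e^{-\lambda k}\big[\Pr(\mathcal S\cap\mathcal H)+\Pr(\mathcal S^c)\big]+o(1).\qquad∎$$

**Corollary B.3.** *Let $I(0)<1$ and fix $\xi'\in(0,1/2)$. Suppose $\liminf\varphi'(\lambda)>0$, $\liminf\lambda\log n>0$ and $\alpha\le\xi'n^{-\varphi(\lambda)}$. Then $\beta_n(\alpha,k)\le e^{-\lambda k}+o(1)$ uniformly in $k$.*

*Proof.* Let $1\le k\le\log^2n$ and $\beta=\Pr(\mathcal S,\mathrm{err}\le\alpha)$. Apply Lemma B.2 with $x_0=0$ and any $\xi\in(\xi',1/2)$. Since $Z_0\to0$ in probability and $\Pr(\mathcal S^c)\le1-\beta$,
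$$(1-e^{-\lambda k})\beta\le e^{-\lambda k}(1-\beta)+o(1),$$
which is the claim. At $k=\lfloor\log^2n\rfloor$ the bound is $o(1)$, so monotonicity covers larger $k$. The case $k=0$ is trivial. ∎

## C. Proof of Theorem 3.1 (Optimal tradeoff for vanishing error)

We use repeatedly that $\sup_{x\ge0}|e^{-(1\pm\eta)x}-e^{-x}|\to0$ as $\eta\to0$. Note that $\lambda\log n\ge\log(1/\alpha)/\mu\to\infty$. Also, $\varphi'(\lambda)$ is bounded below by a positive constant, because $\varphi(\lambda)\le\rho<I(0)$.

**Upper bound for $r=2$.** Fix $\eta\in(0,1)$ and put $\lambda_-=(1-\eta)\lambda$. By concavity,
$$(\varphi(\lambda)-\varphi(\lambda_-))\log n\ge\eta\lambda\varphi'(\lambda)\log n\to\infty.$$
Thus $\alpha=o(n^{-\varphi(\lambda_-)})$. Apply Corollary B.3 with $\lambda_-$, and let $\eta\to0$. The same bound holds with any constant multiple of $\alpha$ in place of $\alpha$.

**Reduction from $r>2$.** Order the communities at random, and let $W$ be the union of the first two. Condition on $W$, on the other communities, and on all vertex pairs not contained in $W$. The law of those pairs does not depend on how $W$ is split. So $G[W]$ is a two-community SBM on $n'=2n/r$ vertices, with a uniform split.

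Its parameters converge to $2a/r$ and $2b/r$. The quantity $\varphi(\lambda)\log n=\frac nr[p(1-e^{-\lambda})+q(1-e^\lambda)]$ is the same in both models.

Define an estimator on $G[W]$ as follows. Restrict $\hat\sigma(G)$ to $W$, and separate its largest class from the rest, breaking ties by least element. This estimator is at least as stable as $\hat\sigma$.

If $\mathrm{err}\le\alpha=o(1)$, the largest class is one of those matched to the two communities. The new estimator then makes at most $\alpha n=(r\alpha/2)n'$ errors. The two-community upper bound applies.

**Lower bound.** We first record the stability of Algorithm 2.

**Lemma C.1.** *Fix $G$. Suppose that for each $G'$ within $k$ edits of $G$, the values $s_{G'}(c)-s_G(c)$ lie in an interval of length $g$. Then Algorithm 2 satisfies, for every $c$,*
$$\Pr(\hat\sigma(G)=c,\ d\ge k)\ge e^{-g}\,\frac{e^{s_G(c)}}{\sum_{c'}e^{s_G(c')}}.$$

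*Proof.* Put $w_c=e^{s_G(c)}$. If $e^gE_c/w_c<E_{c'}/w_{c'}$ for all $c'\ne c$, then $c$ is the output on every such $G'$. This event has probability
$$\frac{e^{-g}w_c}{e^{-g}w_c+\sum_{c'\ne c}w_{c'}}\ \ge\ \frac{e^{-g}w_c}{\sum_{c'}w_{c'}}.\qquad∎$$

Choose $\lambda'\in(0,\lambda^*)$ with
$$L:=\varphi(\lambda')\log n=\log(r/\alpha)+3.$$
Then $\lambda'-\lambda=O(1/\log n)=o(\lambda)$. Take $s_G=-\lambda'\mathrm{cut}_G$.

Adding $k_1$ edges and deleting $k_2$ changes every score by an amount in $[-\lambda'k_1,\lambda'k_2]$. So Lemma C.1 applies with $g=\lambda'k$. It remains to show that a sample from the law proportional to $e^{s_G}$ has error at most $\alpha$ w.h.p.

Let $\tau$ be balanced, with $s=n\,\mathrm{err}(\tau,\sigma)$. Let $N(\tau)$ count the pairs that are together in $\sigma$ and apart in $\tau$. By balance, equally many pairs are apart in $\sigma$ and together in $\tau$. We claim
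$$N(\tau)\ge\frac{sn}{r}\max\Big\{1-\frac{rs}{n},\ \frac12\Big\}. \tag{4}$$

If $s_i$ vertices leave community $i$, then $N(\tau)\ge\sum_is_i(n/r-s_i)$, which gives the first bound. For the second, let $P$ be the doubly stochastic matrix of class intersection sizes divided by $n/r$. By Birkhoff's theorem, $\langle P,P\rangle\le\max_\Pi\langle P,\Pi\rangle=r(1-s/n)$, where $\Pi$ ranges over permutation matrices. Hence $N(\tau)=\frac12(n/r)^2(r-\langle P,P\rangle)\ge sn/(2r)$.

The probability of sampling $\tau$ is at most $e^{s_G(\tau)-s_G(\sigma)}$. Given $\sigma$, this has expectation
$$\big[(1-p+pe^{-\lambda'})(1-q+qe^{\lambda'})\big]^{N(\tau)}\le e^{-rLN(\tau)/n}.$$
At most $(ern/s)^s$ partitions have $s$ errors. The probability of error above $\alpha$ is therefore at most $\sum_{s>\alpha n}e^{s\,h(s/n)}$, where
$$h(x)=\log(er/x)-L\max\{1-rx,1/2\}.$$
We have $h(\alpha)=-2+o(1)$ and $h(1/(2r))\to-\infty$. The function $h$ is convex between these points and decreasing afterwards. So $h\le-1$ on $[\alpha,1]$ for large $n$. The sum tends to zero because $\alpha n\to\infty$. ∎

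## D. Proof of Theorem 3.2 (Tradeoff for constant error)

**Upper bound.** Fix $\xi'\in(\alpha,1/2)$ and set $\lambda=\log(\xi'/\alpha)/\Delta$. Since $\varphi(\lambda)\le\mu\lambda$, we have $\alpha\le\xi'n^{-\varphi(\lambda)}$. Corollary B.3 gives $\beta_n\le(\alpha/\xi')^{k/\Delta}+o(1)$. Let $\xi'\uparrow1/2$.

**Lower bound.** We may assume $k\le\log^2n$, since otherwise the claim is trivial. Fix $\alpha'\in(0,\alpha)$ and put
$$h=\log\frac{1-\alpha'}{\alpha'},\qquad\zeta=(\log n)^{-1/8},\qquad\lambda=\frac{h}{(1-4\zeta)\Delta}.$$
Let $\mathcal F(G)$ be the set of balanced bipartitions whose cut exceeds the minimum bisection by at most $\zeta n\Delta$. Run Algorithm 2 on all bipartitions $c$, with score
$$s_G(c)=\max_{\tau\in\mathcal F(G)}\big\{-hn\,\mathrm{err}(c,\tau)-\lambda\,\mathrm{cut}_G(\tau)\big\}. \tag{5}$$

Assume (1), and let $G'$ be within $k$ edits of $G$. For every balanced $\tau$ with $j=n\,\mathrm{err}(\tau,\sigma)\le n/2$,
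$$\mathrm{cut}_{G'}(\tau)-\mathrm{cut}_{G'}(\sigma)=\Delta j(1-j/n)+O(\zeta^4n\Delta).$$
The main term is the expected difference in $G$. The remainder covers the $O(n\sqrt{\log n})$ fluctuation allowed by (1), and the edits.

It follows that every member of $\mathcal F(G')$ has $j\le3\zeta n$. It also follows that $\mathcal F(G')$ contains the set $\mathcal F_0$ of balanced $\tau$ with $j\le\zeta^2n$.

For $\tau\in\mathcal F(G')$ and any $c$, the expression in braces in (5), computed on $G'$, exceeds its value at $\sigma$ by at most
$$hj-\lambda\Delta j(1-3\zeta)+O(\zeta^4n)\le-h\zeta j+O(\zeta^4n). \tag{6}$$
This is negative when $j>\zeta^2n$. So for all such $G'$ and all $c$, the maximum in (5) may be taken over the same set $\mathcal F_0$. Lemma C.1 therefore applies with $g=\lambda k$.

By (6), $s_G(c)=-hn\,\mathrm{err}(c,\sigma)-\lambda\,\mathrm{cut}_G(\sigma)+o(n)$ uniformly in $c$. There are $e^{nH(x)+o(n)}$ bipartitions with error $x$, where $H$ is the binary entropy. The function $H(x)-hx$ has its unique maximum at $\alpha'$.

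Hence the law proportional to $e^{s_G}$ gives mass $1-o(1)$ to errors at most $\alpha$. We conclude that $\beta_n\ge e^{-\lambda k}-o(1)$. Let $\alpha'\uparrow\alpha$. ∎

## E. Proof of Theorem 3.3 (Largest high probability stability)

**Part (a), MLE.** Put $k=\lceil\kappa\log n\rceil$ and choose $x\in(\kappa/2,\kappa^*/2)$. For a community $l\ne\sigma_v$, let $M_{v,l}$ be the number of neighbors of $v$ in its own community minus the number in community $l$.

A Chernoff bound gives $\Pr(M_{v,l}<x\log n)\le n^{-I(x)+o(1)}$, and $I(x)>1$. So w.h.p. all these margins are at least $x\log n$. Assume this and (1).

The MLE minimizes the cut over balanced partitions. Let $\tau\ne\sigma$ be balanced, with classes optimally matched to those of $\sigma$. It moves $s\ge2$ vertices. Let $y_l$ be the indicator vector of class $l$ in $\tau$ minus that in $\sigma$. Then $\sum_l\|y_l\|_2^2=\sum_l\|y_l\|_1=2s$, and
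$$\mathrm{cut}_G(\tau)-\mathrm{cut}_G(\sigma)=\sum_{v\text{ moved}}M_{v,\tau_v}-\frac12\sum_ly_l^\top Ay_l\ \ge\ s\big(x\log n-C\sqrt{\log n}-2ps\big).$$

Let $\zeta=(\log n)^{-1/8}$. If $s\le\zeta n$, the right side is at least $(2x-o(1))\log n>k$. If $s>\zeta n$, then (1) and (4) show that the difference is at least $\zeta n\Delta/2-O(n\sqrt{\log n})>k$. One edit changes the difference by at most one, so $\sigma$ remains the unique minimizer after $k$ edits.

**Part (a), SDP.** For $r=2$, the SDP maximizes $\langle A,Y\rangle$ over $Y\succeq0$ with unit diagonal and $Y\mathbf 1=0$. Let $A'$ and $M'$ be the adjacency matrix and margins after at most $k$ edits. Let $m_\pm$ be the smallest margins in the two communities.

At most one edited pair touches both minimizing vertices, so
$$m_++m_-\ge2x\log n-k-1=\Omega(\log n).$$
Put $\nu=(m_+-m_-)/2$ and $D=\mathrm{diag}(M'_v-\nu\sigma_v)$. Every diagonal entry of $D$ is at least $(m_++m_-)/2$, and $(D-A')\sigma=-\nu\mathbf 1$.

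Write any $w\perp\mathbf 1$ as a multiple of $\sigma$ plus a vector $y$ orthogonal to $\mathbf 1$ and $\sigma$. Since $y^\top\mathbb E[A\mid\sigma]y\le0$ and $\|A'-A\|_2\le\sqrt{2k}$,
$$w^\top(D-A')w=y^\top(D-A')y\ge\Big(\frac{m_++m_-}{2}-C\sqrt{\log n}-\sqrt{2k}\Big)\|y\|^2.$$
This is positive unless $y=0$. Hence every feasible $Y$ satisfies $\langle A',Y\rangle=\operatorname{tr}D-\langle D-A',Y\rangle\le\operatorname{tr}D$, with equality exactly when $Y=\sigma\sigma^\top$.

**Part (c).** Put $k=\lceil\kappa\log n\rceil$ and $\mathcal S=\{d\ge k\}$. Choose $x_0$ with $\kappa^*/2<x_0<\min\{\kappa/2,\mu\}$. Then $I(x_0)<1$ and $2m_0\le k$. Let $\xi=\theta/2\in(\alpha,1/2)$, and note that $(\alpha/\xi)^{\kappa/\mu}=\theta$.

Lemma B.1 with $z=1-\theta$ gives
$$(1-\theta)\Pr(\mathcal S,\ |Z_{m_0}|>1-\theta)\le\theta\Pr(\mathcal S^c)+o(1).$$
Next apply Lemma B.2 with $\xi'\in(\alpha,\xi)$ and $\lambda=\log(\xi'/\alpha)/\Delta$, and let $\xi'\uparrow\xi$. This gives
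$$(1-\theta)\Pr(\mathcal S,\ \mathrm{err}\le\alpha,\ |Z_{m_0}|\le1-\theta)\le\theta\Pr(\mathcal S^c)+o(1).$$
Add the two inequalities.

**Part (b).** For $r=2$, apply (c) with an arbitrarily small fixed error, so that $\theta$ is arbitrarily small. For $r>2$, use the reduction of Appendix C. It preserves $\kappa^*$ because $\log n'/\log n\to1$. ∎

## F. Proof of Corollary 3.4 (Optimal success probability)

Let $\psi(k)=\Pr(k+\mathrm{Lap}(1/\epsilon)>\log(1/\delta)/\epsilon)$ for $k\ge0$, and put $\psi(-1)=0$. The success probability of Algorithm 1 is
$$\sum_{k\ge0}\big(\psi(k)-\psi(k-1)\big)\Pr(\mathrm{err}\le\alpha,\ d\ge k).$$
The weights are nonnegative and sum to one. Part (a) follows because Theorem 3.1 is uniform in $k$ and is attained by a single estimator.

For fixed $\epsilon$ and $\delta=n^{-t}$, the weights concentrate on $k=(t/\epsilon+o(1))\log n$. Part (b) then follows from Theorem 3.2, whose estimator does not depend on $k$. Part (c) follows from Theorem 3.3. ∎
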